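\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[body={16cm,22cm},centering]{geometry}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Mi}{Mi}
\DeclareMathOperator{\Li}{Li}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{Jacobi Curves in Optimal Control:\\ a Short Proof of the Morse Index Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
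\maketitle

\begin{abstract}
Agrachev and Beschastnyi expressed the negative inertia index of the Hessian of an optimal control problem through the Leray index of a lifted Jacobi curve, assuming only that the inertia index is finite. We give a short proof of their theorem under the same assumption. It includes the existence of the Jacobi curve and the convergence of the lifted approximations. We show that finitely many affine charts of the Lagrangian Grassmannian serve all sufficiently fine approximations at once. In each of them the index formula is obtained by completing a square.
\end{abstract}

\section*{Introduction}

Let $\tilde q(t)$ be an extremal of the functional
$$
J[q]=\int_0^T L(q,\dot q)\,dt,\qquad q\in\R^n,
$$
with both end-points fixed, and suppose that $L_{\dot q\dot q}>0$. By a theorem of Morse, the negative index of the second variation is the total multiplicity of the conjugate times in $(0,T)$. This count has a symplectic meaning. The solutions of the Jacobi equation that start in the vertical plane $\Pi\subset\R^{2n}$ form at time $t$ a Lagrangian plane $\cL_t$, and $t$ is conjugate when $\cL_t\cap\Pi\neq\{0\}$. The Morse index is therefore a Maslov index of the \emph{Jacobi curve} $\cL_t$, see~\cite{arnold,duistermaat}.

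In optimal control the Legendre condition may fail, the control may be merely measurable, and there may be no Jacobi equation. The Jacobi curve can still be defined by means of the $\cL$-derivatives of~\cite{AG,A98}. One solves the linearized Lagrange multiplier rule on a finite-dimensional space of variations and lets this space grow. The resulting curve is in general discontinuous. Agrachev and Beschastnyi~\cite[Theorem~2.4]{AB} showed that the lifts of its piecewise constant approximations to the universal covering of the Lagrangian Grassmannian converge, and that the limit determines the Morse index. Our aim is a simpler proof of this result, which is Theorem~\ref{thm:main} below. The later index theorems in~\cite{ABB,AM} concern regular and piecewise regular extremals, and we know of no proof in full generality other than that of~\cite{AB}.

The argument of~\cite{AB} follows the approximations one step at a time. It uses an additivity lemma, a recursive algorithm for $\cL$-derivatives, a discrete Morse formula that keeps track of all kernels, and the calculus of two indices of Lagrangian triples. We need none of these. We work instead with the problems in which the final point is free and carries a quadratic penalty $C$. As long as new variations do not change the index of such a problem, the $\cL$-derivative stays in one affine chart and its coordinate increases (Lemma~\ref{lem:chart}). In this chart the index formula follows by completing a square (Lemma~\ref{lem:inertia}). Finally, $[0,T]$ splits into finitely many intervals, on each of which the index for a suitable penalty does not change (Proposition~\ref{prop:short}). The theorem is the sum over these intervals.

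Several ingredients are known. The existence of $\cL$-derivatives is due to Agrachev~\cite{A98}, and its proof in~\cite[Appendix~B]{AB} already uses a bounded monotone family of matrices. Here monotonicity and the bound are read off from the classical Ritz principle. Comparing indices chart by chart, with a free choice of the horizontal plane, is the method of~\cite[Section~2.1]{AB17} for finite-dimensional Morse problems. Lemma~\ref{lem:inertia} is a form of the inertia formulas for Schur complements and bordered matrices~\cite{haynsworth,CC}. The new step is Proposition~\ref{prop:short}, which makes this method available for an arbitrary extremal of finite index. The only results that we use without proof are textbook facts of linear symplectic geometry, recalled in Subsection~\ref{sec:sympl}.

Section~\ref{sec:lder} contains the construction of $\cL$-derivatives, the optimal control setting and the splitting of the time interval. In Section~\ref{sec:morse} we recall the Maslov and Leray indices and prove the theorem. Appendix~\ref{app:second} derives the formula for the second variation, and Appendix~\ref{app:forms} proves an elementary lemma on quadratic forms.

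\section{$\cL$-derivatives and Jacobi curves}
\label{sec:lder}

\subsection{Definitions and coordinates}

Let $H$ be a real normed space, $A:H\to\R^n$ a continuous linear map and $B$ a continuous symmetric bilinear form on $H$. We write $B(x)=B(x,x)$. For a functional $J$ with constraint map $F$ and Lagrange multipliers $(\lambda,\nu)$, these data are $A=dF$ and $B=\nu\,d^2J-\langle\lambda,d^2F\rangle$. The \emph{Hessian} is $B|_{\ker A}$, and throughout the paper we assume that
\begin{equation}
\label{eq:finite}
\ind^- B|_{\ker A}<\infty .
\end{equation}

Let $\Sigma=\R^n\times\R^n$ with the symplectic form $\sigma((p,q),(p',q'))=\langle p,q'\rangle-\langle p',q\rangle$, and let $\Pi=\{q=0\}$. We denote by $L(\Sigma)$ the Lagrangian Grassmannian and by $\Delta^\pitchfork$ the open dense set of Lagrangian planes transversal to $\Delta\in L(\Sigma)$.

\begin{definition}
The \emph{$\cL$-derivative} over a finite-dimensional subspace $V\subset H$ is
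\begin{equation}
\label{eq:L}
\cL(V)=\{(p,Ax)\,:\,x\in V,\ \ B(x,x')=\langle p,Ax'\rangle\ \ \forall x'\in V\}.
\end{equation}
For an arbitrary subspace $K\subset H$, we define $\cL(K)$ as the generalized limit of $\cL(V)$ over the finite-dimensional subspaces $V\subset K$, ordered by inclusion.
\end{definition}

We will see shortly that $\cL(V)$ is Lagrangian and that the limit exists. Given a form $G$ of finite negative index, we call a subspace $Z$ \emph{maximal negative} if $G|_Z$ is negative definite and $\dim Z=\ind^-G$. The following standard facts are proved in Appendix~\ref{app:forms}.

\begin{lemma}
\label{lem:forms}
Let $G$ be a continuous symmetric form of finite negative index on a normed space $K$.
\begin{enumerate}
\item If $G|_Z$ is negative definite, then $K=Z\oplus Z^\perp$ with continuous projections, where $Z^\perp$ is the $G$-orthogonal complement. Such a $Z$ is maximal negative if and only if $G\geq0$ on $Z^\perp$.
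\item Every dense subspace of $K$ contains a maximal negative subspace of $G$.
\end{enumerate}
\end{lemma}

For a symmetric $n\times n$ matrix $C$ and a subspace $V\subset H$ we put
$$
B_C(x)=B(x)+\langle CAx,Ax\rangle,\qquad m_C(V)=\ind^-B_C|_V,\qquad \Delta_C=\{p+Cq=0\}.
$$
The number $m_C(V)$ is non-decreasing in $V$, non-increasing in $C$, and at most $\ind^-B|_{\ker A}+n$. The map $C\mapsto\Delta_C$ is a homeomorphism onto $\Pi^\pitchfork$. Since $(p+Cq,q)$ are Darboux coordinates, the chart $\Delta_C^\pitchfork$ consists of the planes
$$
\{(p,q)\,:\,q=S(p+Cq)\},\qquad S=S^T .
$$
We call $S$ the \emph{coordinate} of such a plane. The coordinate of $\Pi$ is zero.

\begin{definition}
A matrix $C$ is \emph{regular} for a subspace $K$ if $m_{C-\varepsilon\id}(K)=m_C(K)$ for some $\varepsilon>0$.
\end{definition}

For every $K$ the regular matrices are dense, because the bounded monotone integer-valued function $c\mapsto m_{C+c\id}(K)$ has finitely many jumps.

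\begin{lemma}
\label{lem:chart}
Let $C$ be regular for $K$, let $Z$ be a maximal negative subspace of $B_C|_K$, and let $Z^\perp$ be its $B_C$-orthogonal complement in $K$. If $Z\subset V\subset K$ and $\dim V<\infty$, then $\cL(V)\in\Delta_C^\pitchfork$, and its coordinate $S_V$ is given by
\begin{equation}
\label{eq:ritz}
\langle\xi,S_V\xi\rangle=\min_{Z}\varphi_\xi+\sup_{V\cap Z^\perp}\varphi_\xi,
\qquad \varphi_\xi(x)=2\langle\xi,Ax\rangle-B_C(x).
\end{equation}
In particular, $S_V$ is non-decreasing in $V$. Moreover, $\varphi_\xi$ is bounded above on $Z^\perp$.
\end{lemma}

\begin{proof}
Take $\varepsilon>0$ so small that $m_{C-\varepsilon\id}(K)=\dim Z$ and $-B_C(z)\geq\varepsilon|Az|^2$ on $Z$. Let $0\neq x\in Z^\perp$. The form $B_{C-\varepsilon\id}$ is negative definite on $Z$ but not on $Z\oplus\R x$, so $B_{C-\varepsilon\id}(z+x)\geq0$ for some $z\in Z$. Hence
\begin{equation}
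\label{eq:coercive}
B_C(x)\geq-B_C(z)+\varepsilon|Az+Ax|^2\geq\varepsilon|Az|^2+\varepsilon|Az+Ax|^2\geq\frac{\varepsilon}{2}|Ax|^2 .
\end{equation}
It follows that $\varphi_\xi\leq2|\xi|^2/\varepsilon$ on $Z^\perp$.

The kernel of $B_C|_V$ lies in $Z^\perp$, so $A$ vanishes on it by~\eqref{eq:coercive}. Therefore the equation
\begin{equation}
\label{eq:crit}
B_C(x,x')=\langle\xi,Ax'\rangle,\qquad\forall x'\in V,
\end{equation}
has a solution $x=x_\xi\in V$ depending linearly on $\xi\in\R^n$, and $S_V\xi:=Ax_\xi$ does not depend on the choice of the solution. The matrix $S_V$ is symmetric, since $\langle\xi,S_V\xi'\rangle=B_C(x_\xi,x_{\xi'})$. The equation in~\eqref{eq:L} is~\eqref{eq:crit} with $\xi=p+CAx$, so $\cL(V)$ is the plane with coordinate $S_V$.

Finally, $x_\xi$ is a critical point of $\varphi_\xi|_V$ with critical value $\langle\xi,S_V\xi\rangle$. On $V=Z\oplus(V\cap Z^\perp)$ this function is the sum of a convex function of the first component and a concave function of the second. This gives~\eqref{eq:ritz}.
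\end{proof}

Taking $K=V$, we see that $\cL(V)$ is Lagrangian for every finite-dimensional $V$. Agrachev's existence theorem also follows.

\begin{proposition}
\label{prop:limit}
The limit $\cL(K)$ exists for every subspace $K$. It equals $\lim\cL(V_a)$ for any increasing generalized sequence of finite-dimensional subspaces $V_a\subset K$ whose union is dense in $K$. Lemma~\ref{lem:chart} remains true for infinite-dimensional $V$.
\end{proposition}

\begin{proof}
In the setting of Lemma~\ref{lem:chart}, let $V$ have any dimension. The right-hand side of~\eqref{eq:ritz} is finite, and it is the increasing limit of the same expressions for the finite-dimensional spaces between $Z$ and $V$. By polarization the corresponding matrices converge. This proves the last claim and, with $V=K$, the first.

For the second claim choose $Z$ inside $U=\bigcup V_a$, by Lemma~\ref{lem:forms}. The projection onto $Z^\perp$ along $Z$ is continuous and preserves $U$, so $U\cap Z^\perp$ is dense in $Z^\perp$. Hence the suprema of $\varphi_\xi$ over $V_a\cap Z^\perp$ tend to its supremum over $Z^\perp$.
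\end{proof}

The coordinate $S_V$ also measures the index of the Hessian. It is convenient to count this index together with the rank of the constraint, so we set
$$
\mu(V)=\ind^-B|_{V\cap\ker A}+\dim A(V).
$$

\begin{lemma}
\label{lem:inertia}
For any $V$ and $C$, the number $\mu(V)$ is the negative index of the quadratic form $\Psi(x,\xi)=B_C(x)-2\langle\xi,Ax\rangle$ on $V\times\R^n$. If $V$ is finite-dimensional and as in Lemma~\ref{lem:chart}, then
\begin{equation}
\label{eq:inertia}
\mu(V)=\dim Z+\ind^+S_V .
\end{equation}
\end{lemma}

\begin{proof}
Write $V=(V\cap\ker A)\oplus V_1$ and accordingly $x=x_0+x_1$. Since $A$ is injective on $V_1$, there is a linear map $\Gamma:V\to\R^n$ with $B_C(2x_0+x_1,x_1)=\langle\Gamma x,Ax_1\rangle$. Then
$$
\Psi(x,\xi)=B(x_0)+\langle\Gamma x-2\xi,Ax_1\rangle .
$$
We may take $x_0$, $Ax_1\in A(V)$ and $\Gamma x-2\xi\in\R^n$ as independent variables. The pairing on $\R^n\times A(V)$ has negative index $\dim A(V)$, which proves the first claim. The second follows because, by~\eqref{eq:crit},
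$$
\Psi(x,\xi)=B_C(x-x_\xi)-\langle\xi,S_V\xi\rangle
$$
and $m_C(V)=\dim Z$.
\end{proof}

\subsection{Optimal control problems}
\label{sec:ocp}

On an $n$-dimensional manifold $M$ consider the problem
$$
\dot q=f(u,q),\qquad q(0)\in N_0,\quad q(T)=q_T,\qquad J_T=\int_0^TL(u,q)\,dt\to\min,
$$
where $f$ and $L$ are smooth, $N_0$ is a submanifold and $u\in L^\infty([0,T],\R^k)$. The end-point map $E_{N_0,t}$ sends an initial point and a control to $q(t)$. Let $\tilde\omega=(\tilde q,\tilde u)$ be a critical point with multipliers $\lambda(t)$ and $\nu\in\{0,1\}$. The Jacobi curve consists of the $\cL$-derivatives of the pairs $(E_{N_0,t},\nu J_t)$, pulled back to $\Sigma\simeq T_{\lambda(0)}(T^*M)$ by the flow $\Phi_t$ of the Hamiltonian $\langle\lambda,f(\tilde u(t),q)\rangle-\nu L(\tilde u(t),q)$.

These objects have the following explicit form, derived in Appendix~\ref{app:second}. The space of variations is
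$$
H=T_{\tilde q(0)}N_0\times L^2([0,T],\R^k),\qquad T_{\tilde q(0)}N_0\subset\R^n .
$$
There are bounded measurable families of linear maps $X(\tau)=(X^p(\tau),X^q(\tau)):\R^k\to\Sigma$ and of symmetric forms $b(\tau)$ on $\R^k$ such that, for $x=(\zeta,v)\in H$,
\begin{equation}
\label{eq:AB}
Ax=q_x(T),\qquad B(x)=\int_0^T\big(2\langle X^pv,q_x\rangle-b(v,v)\big)\,d\tau,\qquad
q_x(t)=\zeta+\int_0^tX^qv\,d\tau .
\end{equation}
Let $H_t\subset H$ consist of the variations with $v=0$ on $[t,T]$. Then the Hessian and the \emph{Jacobi curve} are
$$
\Hess(E_{N_0,T},\nu J_T)[\tilde\omega,\lambda(T)]=B|_{\ker A},\qquad\cL_t=\cL(H_t).
$$
In particular, $\cL_0=T^\perp_{\tilde q(0)}N_0\times T_{\tilde q(0)}N_0$.

\begin{remark}
In~\cite[Subsection~1.3]{AB} problems with constraints on the control are brought to the same form, by adding time variations and composing $X$ and $b$ with projections onto the two-sided variations. We allow arbitrary bounded measurable $X$ and $b$, so these problems are included.
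\end{remark}

Denote by $H_{[t,t']}$ the space of variations $w=(0,v)$ with $v$ supported in $[t,t']$. For such $w$ we write
$$
\eta(w)=\int_0^TXv\,d\tau=(Pw,Aw)\in\Sigma .
$$
Formula~\eqref{eq:AB} shows that the past interacts with the future only through its end-point:
\begin{equation}
\label{eq:causal}
B(x,w)=\langle Pw,Ax\rangle,\qquad x\in H_t,\quad w\in H_{[t,T]}.
\end{equation}

\subsection{A splitting of the time interval}

\begin{definition}
An interval $[t,t']\subset[0,T]$ is \emph{short} if there is a matrix $C$, regular for $H_{t'}$, such that $m_C(H_t)=m_C(H_{t'})$.
\end{definition}

Equivalently, $m_C(H_t)=m_{C-\varepsilon\id}(H_{t'})$ for some $C$ and $\varepsilon>0$. By monotonicity, a subinterval of a short interval is short.

\begin{proposition}
\label{prop:short}
There is a partition $0=s_0<s_1<\dots<s_r=T$ such that every interval $[s_j,s_{j+1}]$ is short.
\end{proposition}

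\begin{proof}
By compactness it suffices to find a short interval $[t-\delta,t]$ for each $t>0$ and a short interval $[t,t+\delta]$ for each $t<T$, with $\delta>0$ depending on $t$.

For the first, take any $C$ regular for $H_t$. The union of the spaces $H_{t-\delta}$ is dense in $H_t$, so one of them contains a maximal negative subspace of $B_C|_{H_t}$. The corresponding interval is short.

For the second, $C$ has to be adapted to $\cL_t$. Given transversal Lagrangian planes $\Lambda,\Delta$ and $w\in H_{[t,T]}$, decompose $\eta(w)=\eta_\Lambda+\eta_\Delta\in\Lambda\oplus\Delta$ and put
$$
G_{\Lambda,\Delta}(w)=B(w)-\langle Pw,Aw\rangle+\sigma(\eta_\Lambda,\eta_\Delta).
$$
One can think of this form as the second variation on $[t,T]$ with boundary conditions $\Lambda$ and $\Delta$.

\emph{Step 1.} We show that, for some $\delta>0$ and all $\Delta$ in a non-empty open subset of $\cL_t^\pitchfork$, the form $G_{\cL_t,\Delta}$ is non-negative on $H_{[t,t+\delta]}$.

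Choose Darboux coordinates $(\alpha,\beta)$ in which $\cL_t=\{\beta=0\}$, and let $\alpha(w),\beta(w)$ be the coordinates of $\eta(w)$. For $\Delta=\{\alpha+R\beta=0\}$ with $R$ symmetric we have
$$
G_{\cL_t,\Delta}(w)=G(w)+\langle R\beta(w),\beta(w)\rangle,\qquad
G(w)=B(w)-\langle Pw,Aw\rangle+\langle\alpha(w),\beta(w)\rangle .
$$
The form $G$ agrees with $B$ on a subspace of finite codimension in $H_{[t,T]}$, so its negative index is finite. By Lemma~\ref{lem:forms} it has a maximal negative subspace $Y$ contained in some $H_{[t+\delta,T]}$, where $0<\delta<T-t$. For $w\in H_{[t,t+\delta]}$ and $y\in Y$, formula~\eqref{eq:causal} gives
$$
2G(w,y)=-\sigma(\eta(w),\eta(y))+\langle\alpha(w),\beta(y)\rangle+\langle\alpha(y),\beta(w)\rangle=2\langle\alpha(y),\beta(w)\rangle .
$$
Thus the $G$-orthogonal projection $w_Y$ of $w$ onto $Y$ is a linear function of $\beta(w)$. Since $G\geq0$ on $Y^\perp$, we get
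$$
G(w)\geq G(w_Y)\geq-c\,|\beta(w)|^2
$$
with $c$ independent of $w$. Hence every $R>c\id$ has the required property.

\emph{Step 2.} The open set just found meets $\Pi^\pitchfork$, and regular matrices are dense. So this set contains a plane $\Delta=\Delta_C$ with $C$ regular for $H_{t+\delta}$. Let $Z$ be a maximal negative subspace of $B_C|_{H_t}$. We have to show that it is still maximal negative in $H_{t+\delta}$. This means that $B_C(x+w)\geq0$ whenever $x\in H_t$, $w\in H_{[t,t+\delta]}$ and $x+w$ is $B_C$-orthogonal to $Z$.

Let $V\subset H_t$ be a finite-dimensional space containing $Z$ and $x$, and so large that $\cL(V)$ is transversal to $\Delta$. The component of $-\eta(w)$ in $\cL(V)$ has the form $(p,Ay)$, where $y\in V$ solves the equation in~\eqref{eq:L}. Since $(p,Ay)+\eta(w)\in\Delta_C$, we have
$$
p+Pw+CA(y+w)=0 .
$$
Together with~\eqref{eq:L} and~\eqref{eq:causal}, this shows that $y+w$ is $B_C$-orthogonal to $V$. Consequently
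$$
B_C(y+w)=B_C(y+w,w)=B(w)+\langle Pw,Ay\rangle-\langle p+Pw,Aw\rangle=G_{\cL(V),\Delta}(w).
$$
The vector $x-y=(x+w)-(y+w)$ lies in $V$ and is orthogonal to $Z$, so $B_C(x-y)\geq0$. Therefore
$$
B_C(x+w)=B_C(x-y)+B_C(y+w)\geq G_{\cL(V),\Delta}(w).
$$
As $V$ grows, the right-hand side tends to $G_{\cL_t,\Delta}(w)\geq0$.
\end{proof}

\section{Symplectic indices and the Morse theorem}
\label{sec:morse}

\subsection{Paths in the Lagrangian Grassmannian}
\label{sec:sympl}

To a plane $\Lambda\in L(\Sigma)$ and a continuous path $\gamma:[0,1]\to L(\Sigma)$ one associates an integer $\Mi_\Lambda(\gamma)$, the \emph{Maslov index}. It has the following properties.
\begin{enumerate}
\item It is additive under concatenation and invariant under homotopies with fixed end-points.
\item If $\Lambda=\{q=0\}$ and $\gamma(s)=\{q=S(s)p\}$ in some Darboux coordinates, then
\begin{equation}
\label{eq:maslov}
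\Mi_\Lambda(\gamma)=\ind^+S(1)-\ind^+S(0).
\end{equation}
\item On loops it does not depend on $\Lambda$, and it defines an isomorphism $\Mi:\pi_1(L(\Sigma))\to\Z$.
\end{enumerate}
See~\cite{arnold} and~\cite[Section~2]{RS}. The half-integer index of~\cite{RS} equals $\Mi_\Lambda(\gamma)+\frac12\dim(\gamma(1)\cap\Lambda)-\frac12\dim(\gamma(0)\cap\Lambda)$.

The \emph{Leray index} $\Li$ is an integer-valued function of two points of the universal covering $\widetilde{L(\Sigma)}$, see~\cite[Chapter~3]{gosson}. We take it with the sign used in~\cite{AB} and need only one of its properties: if $\tilde\gamma$ is a lift of a loop $\gamma$, then
\begin{equation}
\label{eq:leray}
\Li(\tilde\gamma(1),\tilde\Lambda)-\Li(\tilde\gamma(0),\tilde\Lambda)=2\Mi(\gamma),\qquad\forall\tilde\Lambda\in\widetilde{L(\Sigma)}.
\end{equation}

\begin{definition}
A $C^1$ path $\gamma$ is \emph{simple monotone} if it lies in one chart $\Delta^\pitchfork$ and $\sigma(\eta,\dot\eta)\geq0$ for every $C^1$ curve $\eta(s)\in\gamma(s)$.
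\end{definition}

In any Darboux coordinates with $\Delta=\{p=0\}$, this means that $\gamma(s)=\{q=S(s)p\}$ with $\dot S\geq0$.

\begin{lemma}
\label{lem:simple}
Any two planes $\Lambda,\Lambda'$ are joined by a simple monotone path $\gamma$ from $\Lambda$ to $\Lambda'$. It is unique up to homotopy with fixed end-points, and
$$
\Mi_\Lambda(\gamma)=n-\dim(\Lambda\cap\Lambda'),\qquad\Mi_{\Lambda'}(\gamma)=0 .
$$
\end{lemma}

\begin{proof}
A pair of Lagrangian planes is classified by the dimension of its intersection. So in suitable Darboux coordinates $\Lambda=\{q=0\}$ and $\Lambda'=\{q=Sp\}$, where $S$ is diagonal with entries $0$ and $1$. The path $s\mapsto sS$ is simple monotone.

Now let $\gamma\subset\Delta^\pitchfork$ be any simple monotone path from $\Lambda$ to $\Lambda'$. If we centre the chart at $\Lambda$, then $0=S(0)\leq S(1)$, and~\eqref{eq:maslov} gives $\Mi_\Lambda(\gamma)=\rank S(1)=n-\dim(\Lambda\cap\Lambda')$. If we centre it at $\Lambda'$, then $S(0)\leq S(1)=0$ and $\Mi_{\Lambda'}(\gamma)=0$. Two such paths therefore form a loop of index zero, which is contractible.
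\end{proof}

A piecewise constant curve in $L(\Sigma)$ thus has a canonical lift to $\widetilde{L(\Sigma)}$ with a given initial point. One joins its consecutive values by simple monotone paths, lifts the resulting continuous path and discards the inserted parts.

\subsection{The Morse theorem}

Let $D=\{0=t_0<t_1<\dots<t_N=T\}$ be a partition. For $s\in(t_i,t_{i+1}]$ let $V^D_s$ be the space of variations $(\zeta,v)$ such that $v$ is constant on each interval of $D$ and vanishes after $t_i$. Put $V^D_0=H_0$. These spaces increase with $s$ and with $D$, and $\bigcup_DV^D_s$ is dense in $H_s$. Following~\cite{AB}, we define
$$
\Lambda^D(s)=\cL(V^D_s)\quad\text{for }s\in[0,T],\qquad
\Lambda^D(s)=\cL_s=\Pi\quad\text{for }s\in[-1,0)\cup(T,T+1].
$$
By Proposition~\ref{prop:limit}, $\Lambda^D(s)\to\cL_s$ for every $s$, where the partitions are ordered by inclusion.

\begin{theorem}[Agrachev--Beschastnyi]
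\label{thm:main}
Assume that $\Hess(E_{N_0,T},\nu J_T)[\tilde\omega,\lambda(T)]$ has finite negative index. Let $\tilde\Pi$ be a point over $\Pi$, and let $\tilde\Lambda^D$ be the canonical lifts of the curves $\Lambda^D$ with a common initial point. Then for every $s\in[-1,T+1]$ the generalized limit $\tilde\cL_s=\lim_D\tilde\Lambda^D(s)$ exists and lies over $\cL_s$, and
\begin{multline*}
\ind^-\Hess(E_{N_0,T},\nu J_T)[\tilde\omega,\lambda(T)]\\
=\frac12\Big(\Li(\tilde\cL_{T+1},\tilde\Pi)-\Li(\tilde\cL_{-1},\tilde\Pi)\Big)+\dim\Big(\bigcap_{s=0}^T\cL_s\cap\Pi\Big)-n .
\end{multline*}
\end{theorem}

\begin{proof}
\emph{Step 1.} We first fix the charts. Take the short intervals $[s_j,s_{j+1}]$ of Proposition~\ref{prop:short} with their matrices $C_j$, and put $O_j=\Delta_{C_j}^\pitchfork$. By Lemma~\ref{lem:forms} there is a partition $D_0$ such that each $V^{D_0}_{s_j}$ contains a maximal negative subspace $Z_j$ of $B_{C_j}|_{H_{s_j}}$. Since the interval is short, $Z_j$ is also maximal negative in $H_{s_{j+1}}$. From now on $D\supset D_0$, so that
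$$
Z_j\subset V^D_s\subset H_s\subset H_{s_{j+1}},\qquad s\in[s_j,s_{j+1}].
$$
By Lemma~\ref{lem:chart} and Proposition~\ref{prop:limit}, for these $s$ both $\Lambda^D(s)$ and $\cL_s$ lie in $O_j$, and the coordinate of $\Lambda^D(s)$ is non-decreasing in $s$. The straight segments between its consecutive values are therefore simple monotone. They form a path $\gamma^D_j\subset O_j$ from $\Lambda^D(s_j)$ to $\Lambda^D(s_{j+1})$.

Let $\gamma^D$ be the loop consisting of a simple monotone path from $\Pi$ to $\cL_0$, the paths $\gamma^D_0,\dots,\gamma^D_{r-1}$, and a simple monotone path from $\Lambda^D(T)$ to $\Pi$. By Lemma~\ref{lem:simple}, we obtain $\tilde\Lambda^D$ by lifting $\gamma^D$.

\emph{Step 2.} We prove convergence for $s\leq T$. For $s\leq0$ the point $\tilde\Lambda^D(s)$ does not depend on $D$. Suppose that $\tilde\Lambda^D(s_j)$ converges. The open set $O_j$ is contractible, so its preimage is a disjoint union of open sheets homeomorphic to it. One of them, $\tilde O_j$, contains the limit, and hence contains $\tilde\Lambda^D(s_j)$ for all sufficiently fine $D$. It then contains the whole lift of $\gamma^D_j$. Thus for every $s\in[s_j,s_{j+1}]$ the points $\tilde\Lambda^D(s)$ converge to the point of $\tilde O_j$ over $\cL_s$. We conclude by induction on $j$.

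\emph{Step 3.} We compute the Maslov index of $\gamma^D$ with respect to $\Pi$. By Lemma~\ref{lem:simple} the first path contributes $\dim N_0=\mu(H_0)$ and the last contributes zero. By~\eqref{eq:maslov} and~\eqref{eq:inertia},
$$
\Mi_\Pi(\gamma^D_j)=\mu(V^D_{s_{j+1}})-\mu(V^D_{s_j}).
$$
Adding up, we get $\Mi(\gamma^D)=\mu(V^D_T)$. By Lemma~\ref{lem:inertia}, $\mu$ is the negative index of the continuous form $\Psi$. Hence Lemma~\ref{lem:forms} gives $\mu(V^D_T)=\mu(H)$ for all sufficiently fine $D$.

The homotopy class of $\gamma^D$ is therefore eventually constant. So is the end-point of its lift, which is $\tilde\Lambda^D(s)$ for $s>T$. This completes the proof of convergence, and~\eqref{eq:leray} yields
\begin{equation}
\label{eq:almost}
\frac12\Big(\Li(\tilde\cL_{T+1},\tilde\Pi)-\Li(\tilde\cL_{-1},\tilde\Pi)\Big)=\mu(H)=\ind^-B|_{\ker A}+\rank A .
\end{equation}

\emph{Step 4.} It remains to show that
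\begin{equation}
\label{eq:corank}
\bigcap_{s=0}^T\cL_s\cap\Pi=\{(\xi,0)\,:\,\xi\perp A(H)\}.
\end{equation}
If $\xi\perp A(H)$, then $(\xi,0)$ belongs to every plane~\eqref{eq:L}, and so to every $\cL_s$.

Conversely, let $(\xi,0)\in\cL_s$ for all $s$. For $s=0$ this says that $\xi\perp A(H_0)$. Suppose that $\xi\perp A(H_{s_j})$, and apply~\eqref{eq:ritz} with $C=C_j$, $Z=Z_j$ and $V=K=H_{s_{j+1}}$. The left-hand side is zero because $(\xi,0)\in\cL_{s_{j+1}}$. The minimum is zero because $\xi\perp A(Z_j)$. Hence $\varphi_\xi\leq0=\varphi_\xi(0)$ on $Z_j^\perp$, so the linear part of $\varphi_\xi$ vanishes on $Z_j^\perp$ as well. Thus $\xi\perp A(H_{s_{j+1}})$, and~\eqref{eq:corank} follows by induction.

The space~\eqref{eq:corank} has dimension $n-\rank A$. Substituting this into~\eqref{eq:almost} proves the theorem.
\end{proof}

The restriction to sufficiently fine partitions is essential when the index is compared with the approximating curves.

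\begin{example}
Consider the system $\ddot y+y=u$ on $\R^2$, with both end-points at the origin and the cost $\frac12\int_0^{2\pi}(u^2-y^2-\dot y^2)\,dt$. At the normal extremal $u=0$, $\lambda=0$ the Hessian is a compact perturbation of the identity, so its index is finite. The constant variation $v\equiv1$ produces $y=1-\cos t$, whence $Av=0$ and $B(v)=-2\pi$. The Hessian has index one on $\R v$, although $\cL(\R v)=\Pi=\cL_0$. So for $D=\{0,2\pi\}$ the $\cL$-derivatives do not see this negative direction. In particular, the discrete formula in~\cite[Theorem~2.3]{AB}, whose right-hand side is zero here, requires a condition on the partition. In our proof such hidden directions are excluded by Proposition~\ref{prop:short}.
\end{example}

\section*{Appendices}
\appendix

\section{The second variation}
\label{app:second}

For completeness we derive~\eqref{eq:AB}. The computation is standard, compare~\cite[Chapters~20--21]{AS}. We work with bounded variations. By Lemma~\ref{lem:forms} and Proposition~\ref{prop:limit}, passing to $L^2$ changes neither the index $\mu(H)-\rank A$ nor the $\cL$-derivatives.

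Choose coordinates centred at $\tilde q(0)$ in which $N_0$ is a linear subspace, and transport them by the flow of $f(\tilde u(t),\cdot)$. The system becomes $\dot q=g(t,u,q)$ with $g(t,\tilde u(t),\cdot)=0$, and the running cost becomes a function $L(t,u,q)$. In these coordinates
$$
\Phi_t(p,q)=(p+d\psi_t(q),q),\qquad\psi_t(q)=\nu\int_0^tL(\tau,\tilde u(\tau),q)\,d\tau .
$$
Subtracting $\psi_t(q(t))$ from $\nu J_t$ replaces the multiplier $\lambda(t)$ by $\lambda(0)$ and subtracts $d^2\psi_t(Ax,Ax)$ from $B(x)$. This leaves the Hessian unchanged and, by~\eqref{eq:L}, pulls the $\cL$-derivatives back by $\Phi_t$. The new functional is $\int_0^t\ell\,d\tau$, where
$$
\ell(\tau,u,q)=\nu L(\tau,u,q)-\nu L(\tau,\tilde u(\tau),q)-\langle d\psi_\tau(q),g(\tau,u,q)\rangle .
$$
Put $\cH(\tau,u,p,q)=\langle p,g\rangle-\ell$. Then $B$ is the second differential of
$$
\int_0^t\ell\,d\tau-\langle\lambda(0),q(t)\rangle=-\langle\lambda(0),q(0)\rangle-\int_0^t\cH(\tau,u(\tau),\lambda(0),q(\tau))\,d\tau .
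$$
The first term on the right is linear. The function $\cH$ vanishes identically at $u=\tilde u(\tau)$, and so do $\cH_q$ and $\cH_{qq}$. Hence only $\cH_{qu}$ and $\cH_{uu}$ contribute. We obtain the restriction of~\eqref{eq:AB} to $H_t$, with
$$
X^p=-\cH_{qu},\qquad X^q=\cH_{pu}=g_u,\qquad b=\cH_{uu},
$$
all evaluated at $(\tau,\tilde u(\tau),\lambda(0),0)$.

To compare with~\cite{AB}, let $x=(\zeta,v)$, $x'=(\zeta',v')$ and $\rho(\tau)=(p(\tau),q_x(\tau))=(p_0,\zeta)+\int_0^\tau Xv$. Integration by parts gives
$$
B(x,x')-\langle p(T),Ax'\rangle=-\langle p_0,\zeta'\rangle-\int_0^T\big(\sigma(\rho,Xv')+b(v,v')\big)\,d\tau .
$$
For $p_0=0$ and $x,x'\in\ker A$ this is the Hessian as written in~\cite[Proposition~A.1]{AB}. For $V\supset H_0$ it shows that $\cL(V)$ consists of the vectors $\rho(T)$ such that $x\in V$, $\rho(0)\in\cL_0$ and the integral vanishes for all $x'\in V$. This is the description in~\cite[Proposition~1.2]{AB}.

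\section{Proof of Lemma~\ref{lem:forms}}
\label{app:forms}

If $G|_Z$ is negative definite, then $Z$ is finite-dimensional and has a basis with $G(z_i,z_j)=-\delta_{ij}$. The map $x\mapsto-\sum G(x,z_i)z_i$ is a continuous projection onto $Z$ with kernel $Z^\perp$. If $G(x)<0$ for some $x\in Z^\perp$, then $G$ is negative definite on $Z\oplus\R x$, so $Z$ is not maximal negative. If $G\geq0$ on $Z^\perp$, then every negative definite subspace projects injectively into $Z$, so $Z$ is maximal negative.

For the second statement, take a basis of a maximal negative subspace and approximate it by vectors of the dense subspace. If the approximation is close enough, the Gram matrix remains negative definite.\qed

\begin{thebibliography}{99}

\bibitem{A98} A.~Agrachev. Feedback-invariant optimal control theory and differential geometry, II. Jacobi curves for singular extremals. \emph{J. Dynam. Control Systems} 4 (1998), 583--604.

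\bibitem{ABB} A.~Agrachev, S.~Baranzini, I.~Beschastnyi. Index theorems for graph-parametrized optimal control problems. \emph{Nonlinearity} 36 (2023), 2792--2838.

\bibitem{AB17} A.~Agrachev, I.~Beschastnyi. Symplectic geometry of constrained optimization. arXiv:1705.06103.

\bibitem{AB} A.~Agrachev, I.~Beschastnyi. Jacobi fields in optimal control: Morse and Maslov indices. arXiv:1810.02960. Statement numbers refer to the version with this title.

\bibitem{AG} A.~Agrachev, R.~Gamkrelidze. Feedback-invariant optimal control theory and differential geometry, I. Regular extremals. \emph{J. Dynam. Control Systems} 3 (1997), 343--389.

\bibitem{AM} A.~Agrachev, M.~Motta. Second order optimality conditions for piecewise regular extremals in optimal control. arXiv:2607.10434.

\bibitem{AS} A.~Agrachev, Yu.~Sachkov. \emph{Control Theory from the Geometric Viewpoint}. Springer, 2004.

\bibitem{arnold} V.~I.~Arnold. On a characteristic class entering into conditions of quantization. \emph{Funct. Anal. Appl.} 1 (1967), 1--13.

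\bibitem{CC} Y.~Chabrillac, J.-P.~Crouzeix. Definiteness and semidefiniteness of quadratic forms revisited. \emph{Linear Algebra Appl.} 63 (1984), 283--292.

\bibitem{duistermaat} J.~J.~Duistermaat. On the Morse index in variational calculus. \emph{Adv. Math.} 21 (1976), 173--195.

\bibitem{gosson} M.~de~Gosson. \emph{Symplectic Geometry and Quantum Mechanics}. Birkh\"auser, 2006.

\bibitem{haynsworth} E.~V.~Haynsworth. Determination of the inertia of a partitioned Hermitian matrix. \emph{Linear Algebra Appl.} 1 (1968), 73--81.

\bibitem{RS} J.~Robbin, D.~Salamon. The Maslov index for paths. \emph{Topology} 32 (1993), 827--844.

\end{thebibliography}

\end{document}
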